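# Valid and Nearly Shortest Ensembled Prediction Sets for Causal Outcomes Under Hidden Confounding With a Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting an ensemble of outcome predictors has been observed to give tighter intervals for causal outcomes than conformal sensitivity analysis, but its coverage depends on the ensemble being correct. We ask how much of the gain survives when no ensemble is trusted. We assume a binary treatment with known nominal propensity, the marginal sensitivity model, and a *noise floor*: the outcome contains independent Gaussian or Cauchy noise of a stated scale.

Our method reweights every ensemble that the data cannot reject. It has finite-sample coverage for every latent distribution. For covariates in a cube, its length converges to that of an oracle holding the true ensemble. This limit is strictly below the expected length of every method that has marginal coverage without the floor.

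With finitely many covariate values, the method is nearly optimal at **every** latent distribution. It matches any valid competitor, even one tailored to that distribution, up to a polylogarithmic factor in sample size and an additive $n^{-1/2}\operatorname{polylog} n$. For bounded continuous latent densities that are heavier-tailed than Gaussian and vary in a Hölder fashion with the covariates, we also find the unavoidable excess over the oracle, with its exact constant. Its scale is $1/\log n$ for Gaussian noise and $1/\log^2 n$ for Cauchy noise.

## 1. Introduction

A prediction set for a causal outcome is learned from the individuals who received a treatment, yet it must cover individuals who did not. When confounders are hidden, a sensitivity model limits how different the two groups can be. The marginal sensitivity model (MSM) of Tan (2006) lets the treatment odds depend on the potential outcome itself, within a factor $\Gamma$. Its worst case is therefore a confounder that knows the outcome exactly, noise included.

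Marmarelis et al. (2023) proposed Caus-Modens, which applies the MSM weights to the members of an ensemble of predictive distributions. Confounding can then favor some members over others, but it cannot select on the noise within a member. Their intervals were tighter than the conformal baselines, most visibly for Cauchy outcomes at 99% coverage. Their coverage theorem assumes that the causal distribution is a bounded reweighting of the learned ensemble.

This leaves three questions. Can the structure of the members be exploited with a finite-sample guarantee, when the ensemble itself is unknown? How much can be gained? What is the best way to do it? We answer them for Gaussian and Cauchy members with a known lower bound on their scale, and a known nominal propensity.

- One procedure is valid for every latent distribution (Theorem 1).
- With finitely many covariate values, it is optimal at every latent distribution, up to logarithmic factors in sample size and a nearly parametric additive term (Theorem 2). No smoothness, moment or support condition is needed.
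- With suitable covariate strata, it converges to the ensemble oracle (Theorem 4). Under regularity and tail conditions, its excess length is the smallest possible, constant included (Theorem 5).
- The oracle is always strictly shorter than the conformal limit, and the ratio can be arbitrarily large (Proposition 6).

### 1.1 Related Work

Conformal sensitivity analysis (Yin et al., 2022; Jin et al., 2023) has finite-sample coverage under the MSM when the propensity is known. Jin et al. also prove a sharpness result. Our sets can be shorter because the noise floor excludes their worst case. Zhang et al. (2025) and Lin et al. (2026) soften the worst case in other ways, for mean effects and matched tests respectively. Zheng et al. (2026) combine conformal prediction with a known family of response distributions in order to cover a latent variable, without confounding.

Our problem involves deconvolution, where logarithmic rates are classical (Fan, 1991). Exact constants are known for density estimation over smoothness classes (Butucea and Tsybakov, 2008) and for the mean absolute value of bounded normal means (Cai and Low, 2011). Those results concern worst-case estimation error. Ours concern the shortest valid prediction set at each individual distribution.

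We borrow several ideas:

- Optimizing over all mixing distributions in a confidence band is the $F$-localization of Ignatiadis and Wager (2022).
- The two-point benchmark goes back to Le Cam and to Donoho and Liu (1991). Compton and Valiant (2025) attain it with interval statistics in location problems.
- The dual form of worst-case reweighting is from Rockafellar and Uryasev (2000) and Dorn et al. (2021).
- The extremal function in Lemma 7 belongs to Beurling–Selberg theory (Vaaler, 1985; Littmann, 2006).

### 1.2 Motivation

A posterior or bootstrap ensemble measures uncertainty that typically vanishes with more data. If every member's distribution function is within $\eta$ of the observational one, then so is every reweighted mixture. A concentrating ensemble thus loses its protection against confounding at any fixed $\Gamma$.

The ensemble that should be reweighted is the population of outcome distributions across individuals. It does not concentrate, and it is hard to learn, because quite different ensembles have nearly equal mixtures. A valid method has to account for all of them.

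## 2. Approach

We predict the potential outcome $Y_1$. The other arm is symmetric. Fix $\alpha\in(0,1)$ and $\Gamma>1$.

**Assumption 1 (Potential Outcomes).** We observe $n$ i.i.d. copies of $(X,T,Y)$, with $T\in\{0,1\}$ and $Y=Y_1$ when $T=1$. The nominal propensity $e(x)=P(T=1\mid X=x)$ is known and lies in $[e_0,1-e_0]$ for some $e_0>0$.

**Assumption 2 (Noise Floor).** $Y_1=\Theta+\sigma Z$, where $\sigma>0$ is given and $Z$ is independent of $(X,T,\Theta)$. The law of $Z$ is specified as standard Gaussian or standard Cauchy. We write $k$ for the density of $\sigma Z$.

**Assumption 3 (Sensitivity Model).** The odds of $P(T=1\mid X,\Theta)$ are within a factor $\Gamma$ of the odds of $e(X)$.

**Example 1.** Suppose that treatment is ignorable given $(X,U)$ and that $U$ obeys the MSM. Suppose also that $Y_1$ given $(X,U)$ is Gaussian, with arbitrary location and arbitrary scale at least $\sigma$. Absorbing the surplus noise into $\Theta$ gives Assumptions 2 and 3. The same holds for Cauchy outcomes. So $\sigma$ need only be a lower bound, and $\sigma=0$ would give the ordinary MSM.

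Let $G_x$ be the law of $\Theta$ given $X=x$ and $T=1$. We call $G$ the *true ensemble*. Its members are the densities $k(\cdot-\theta)$. By Bayes' rule, the law of $\Theta$ given only $X=x$ is $\omega(x,\cdot)G_x$, where

$$a(x)\le\omega(x,\theta)\le b(x),\qquad \int\omega(x,\theta)\,dG_x(\theta)=1,\tag{1}$$

with $a=e+(1-e)/\Gamma$ and $b=e+\Gamma(1-e)$. The causal density is $f_\omega(x,\cdot)=(\omega G_x)*k$. Conversely, every triple $(P_X,G,\omega)$ satisfying (1) defines a law in the model, through $P(T=1\mid x,\theta)=e/\omega$. The observed law does not depend on $\omega$.

**Definition 1 (Validity).** A method $C$ is *$\delta$-valid* if, under every law satisfying Assumptions 1–3, with probability at least $1-\delta$,
$$P\{Y_1\in C(X)\mid\text{data}\}\ge1-\alpha$$
for a new individual. Its length is $\|C\|=\int|C(x)|\,dP_X(x)$, where $|\cdot|$ is Lebesgue measure.

### 2.1 The Ensemble Oracle

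A *rule* is a measurable function $c(x,y)\in[0,1]$, and a set is identified with its indicator. Put $\|c\|=\mathbb E\int c(X,y)\,dy$ and $\langle c,f\rangle=\mathbb E\int c(X,y)f(X,y)\,dy$. The oracle length is

$$L^*=L^*(G)=\inf\{\|c\|:\ \langle c,f_\omega\rangle\ge1-\alpha\text{ for all }\omega\text{ satisfying (1)}\}.\tag{2}$$

The Caus-Modens interval computed from the true ensemble is feasible in (2), so its length is at least $L^*$.

### 2.2 Sensitivity Analysis Over All Plausible Ensembles

Partition the covariate space into strata $S_1,\dots,S_J$, without using the sample. Let $P_n$ be the empirical distribution and set

$$\varepsilon=2\sqrt{\log\{8n(2n+1)^2\}/n}.$$

For each stratum we consider two nonnegative measures on $\mathbb R$. The measure $\mu_j$ stands for $P(X\in S_j,T=1,\Theta\in\cdot)$, and $\nu_j$ stands for $P(X\in S_j,\Theta\in\cdot)$. Write $|\mu|$ for total mass. A tuple $(\mu_j,\nu_j)_{j\le J}$ is *plausible* if it meets the model constraints

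$$\sum_j|\nu_j|=1,\qquad |\nu_j|\inf_{S_j}e\le|\mu_j|\le|\nu_j|\sup_{S_j}e,\qquad \mu_j\inf_{S_j}\frac ae\le\nu_j\le\mu_j\sup_{S_j}\frac be,\tag{3}$$

and, for every $j$ and every interval $I$, the data constraints

$$\begin{aligned}
\Big|\sqrt{|\nu_j|}-\sqrt{P_n(X\in S_j)}\Big|&\le\varepsilon,\\
\Big|\sqrt{(\mu_j*k)(I)}-\sqrt{P_n(X\in S_j,\,T=1,\,Y\in I)}\Big|&\le\varepsilon.
\end{aligned}\tag{4}$$

All of these amount to linear constraints on the tuple. With $\hat\pi_j=(\sqrt{P_n(X\in S_j)}+\varepsilon)^2$, we solve

$$\min\ \sum_j\hat\pi_j|C_j|\quad\text{subject to}\quad\sum_j(\nu_j*k)(C_j)\ge1-\alpha\ \text{ for every plausible tuple},\tag{5}$$

and return $\hat C(x)=C_j$ for $x\in S_j$. Appendix A fixes the conventions. When $X$ takes finitely many values, the strata are those values.

## 3. Estimation Properties

Assumptions 1–3 hold throughout. Limits are taken at a fixed law, and proofs are in Appendix B.

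**Theorem 1 (Finite-Sample Validity).** For every $n$ and every partition, $\hat C$ is $1/n$-valid. The guarantee holds on a single event for all $\alpha$, and for all $(\Gamma,\sigma)$ at which the assumptions are true.

In particular, the marginal coverage is at least $1-\alpha-1/n$.

Our main result compares $\hat C$ with every other valid method. The competitor must be valid throughout the model, but it may be designed with the true law in mind.

**Theorem 2 (Optimality at Every Ensemble).** There is an absolute constant $N$ with the following property. Let $X$ take finitely many values, let $G$ be arbitrary, and fix $\delta\in(0,1)$. Let $C^\dagger$ be any sequence of $\delta$-valid methods using at most $n/(\log n)^N$ observations. Then, with probability at least $1-\delta-o(1)$,

$$\|\hat C\|\le\|C^\dagger\|+\frac{(\log n)^N}{\sqrt n}.$$

An ensemble that passes (4) may still be easy to distinguish from the truth, through many small discrepancies far out in the tails. The proof splices such an ensemble onto the true one. The result is statistically indistinguishable from the truth at the smaller sample size, and it still forces an almost equally long set.

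To evaluate the optimal length, we need the structure of the oracle.

**Lemma 3 (Oracle Structure).** There are $z>0$ and weights $\omega^*$ satisfying (1) such that, with $f^*=f_{\omega^*}$, the set
$$C^*(x)=\{y:f^*(x,y)>z\}$$
attains (2). Its smallest coverage is $1-\alpha$, attained at $\omega^*$.

Let $p_x=1-k*1_{C^*(x)}$ be the miscoverage of each member, and let $\lambda_x$ be the lower $\Gamma/(1+\Gamma)$-quantile of $p_x$ under $G_x$. Then, almost surely, $\omega^*=b$ where $p_x>\lambda_x$ and $\omega^*=a$ where $p_x<\lambda_x$.

Two quantities govern the distance to the oracle. The first is the frequency at which the Fourier transform of $k$ falls to $n^{-1/2}$:

$$B_n=\frac{\sqrt{\log n}}{\sigma}\ \ \text{(Gaussian)},\qquad B_n=\frac{\log n}{2\sigma}\ \ \text{(Cauchy)}.$$

The second is the coarseness of the strata,

$$\rho_n=\max_j\Big(\sup_{S_j}e-\inf_{S_j}e\Big)+\mathbb E\,d_{\rm BL}(G_X,G_{X'}).$$

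Here $X'$ is a fresh draw from the stratum of $X$, and $d_{\rm BL}$ is the bounded-Lipschitz distance.

**Example 2.** For $X\in[0,1]^d$, take cubes of side $r_n=\exp(-\sqrt{\log n})$ and cut them by propensity bins of width $r_n$. Then $J=n^{o(1)}$. Lusin's theorem, applied to $x\mapsto G_x$, gives $\rho_n\to0$ for every law. If that map is Hölder in $d_{\rm BL}$, with any exponent, then $\rho_n=o(B_n^{-2})$.

**Theorem 4 (Convergence to the Oracle).** Suppose $J=n^{o(1)}$ and $\rho_n\to0$. For all large $n$, with probability at least $1-1/n$,

$$L^*\le\|\hat C\|\le L^*+O(B_n^{-1}+\rho_n).$$

If $X$ takes finitely many values and each $G_x$ has finite support, the excess is $O((\log n/n)^{1/4})$.

**Theorem 5 (Exact Price of Validity).** Suppose that each $G_x$ has a continuous density $g_x$, with $\mathbb E\sup_\theta g_X(\theta)<\infty$ and $\inf_\theta \exp(\eta\theta^2)g_x(\theta)>0$ for every $\eta>0$. Define

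$$K_x=\{b(x)-a(x)\}\sum_{\theta:\,p_x(\theta)=\lambda_x}g_x(\theta)\,|p_x'(\theta)|,\qquad \Pi=\frac{\pi^2}{6z}\,\mathbb EK_X,$$

with $K_x=0$ when $C^*(x)$ is empty. Then for every $\eta>0$:

**(a)** If $J=n^{o(1)}$ and $\rho_n=o(B_n^{-2})$, then for large $n$, with probability at least $1-1/n$,
$$\|\hat C\|\le L^*+(\Pi+\eta)B_n^{-2}.$$

**(b)** Every sequence of $\delta$-valid methods using $n$ observations satisfies, with probability at least $1-\delta-o(1)$,
$$\|C^\dagger\|\ge L^*+(\Pi-\eta)B_n^{-2}.$$
For large $n$, the same bound holds for the expected length of every method with marginal coverage $1-\alpha$ throughout the model.

The constant $\Pi$ is finite. It is positive if, with positive probability, $p_X$ crosses $\lambda_X$ with nonzero slope. This happens, for example, when the oracle sets are intervals.

The constant has a concrete origin. A sample of size $n$ cannot tell a continuum of members from a grid with spacing just under $h=2\pi/B_n$. Replacing the continuum by that grid raises the worst-case miscoverage by a midpoint-rule error of $h^2K_x/24$. Part (a) shows that no plausible ensemble is worse, to this order.

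## 4. Comparison With Conformal Baselines

Let $f(x,\cdot)=G_x*k$ be the observed outcome density. Define $L^0$ as in (2), but require coverage under every density $wf$ with $a(x)\le w(x,y)\le b(x)$. These are the causal densities that the ordinary MSM permits.

**Proposition 6 (Gain From the Floor).**

**(a)** Every method with marginal coverage $1-\alpha$ under the ordinary MSM has expected length at least $L^0$. For every law in our model, $L^*<L^0$.

**(b)** Suppose there are no covariates, the noise is Cauchy, and $G$ has bounded support. Let $\alpha\to0$ and $n\alpha/\log n\to\infty$. Then, with probability at least $1-1/n$,

$$\|\hat C\|=(1+o(1))\frac{4\sigma}{\pi\alpha},\qquad\text{whereas}\qquad L^0=(b+o(1))\frac{4\sigma}{\pi\alpha}.$$

Covering the noise alone already requires length $(1+o(1))4\sigma/(\pi\alpha)$. So in the setting of (b), hidden confounding costs our method nothing to first order. Every method that is valid without the floor pays at least the factor $b=e+\Gamma(1-e)$.

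## 5. Discussion

**Limitations.** The floor is a sensitivity parameter, like $\Gamma$. Data can refute a floor that is too large, but they cannot confirm that the noise is independent of treatment. We treat scalar outcomes, two noise families and a known nominal propensity. Theorem 2 needs finitely many covariate values, and we have not optimized its exponent. The sets need not be intervals, and their coverage is averaged over covariates. Program (5) is infinite-dimensional. We do not analyze its discretization, and we report no experiments.

**Conclusion.** Under a noise floor, the structure of ensemble members does give tighter causal prediction than conformal sensitivity analysis, with finite-sample coverage. The gain can be obtained without trusting any fitted ensemble, by reweighting all the plausible ones. In the senses of Theorems 2 and 5, no valid method does better.

## Appendix A. Algorithm

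**Input:** the sample, the strata, $e$, $k$, $\Gamma$ and $\alpha$.

1. Form the plausible tuples (3)–(4).
2. Enumerate the candidates $(C_1,\dots,C_J)$ in which each $C_j$ is a finite union of bounded intervals with rational endpoints.
3. Return the first feasible candidate whose objective in (5) is within $1/n$ of the infimum over feasible candidates.
4. If there is no plausible tuple or no feasible candidate, return $\mathbb R$.

## Appendix B. Proofs

We rescale so that $\sigma=1$. Write $\mu(u)=\int u\,d\mu$ and $\hat u(\xi)=\int u(\theta)e^{-i\xi\theta}d\theta$. The *spectrum* of $u$ is the support of $\hat u$. Implied constants may depend on the true law and on fixed parameters, but not on $n$ or on the alternative tuple under consideration. The notation $\tilde O$ also hides an absolute power of $\log n$.

Three facts are used repeatedly.

- *Minimax* (Sion, 1958). For a separately continuous, separately affine function on a product of convex sets, one of them compact, the supremum and infimum commute.
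- *Compactness.* The rules of length at most $\ell$ form a closed bounded convex subset of $L^2(P_X\otimes dy)$, which is therefore weakly compact.
- *Renormalization.* If $a\le\omega\le b$ and $G_x(\omega)=1+O(\eta)$, then mixing $\omega$ with the constant $a$ or $b$, in proportion $O(\eta)$, restores (1).

### B.1 Proof of Theorem 1

The events in (4) cut out at most $(2n+1)^2$ subsets of any $2n$ points. The Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) say that each of
$$\sup\frac{P-P_n}{\sqrt P},\qquad\sup\frac{P_n-P}{\sqrt{P_n}},$$
taken over these events, exceeds $\varepsilon$ with probability at most $4(2n+1)^2e^{-n\varepsilon^2/4}=1/(2n)$.

Hence, on an event $\mathcal E$ of probability at least $1-1/n$, we have $|\sqrt P-\sqrt{P_n}|\le\varepsilon$ for all of them. This event does not involve $\alpha$, $\Gamma$ or $\sigma$. The true tuple is
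$$\mu_j=\int_{S_j}e(x)G_x\,dP_X,\qquad\nu_j=\int_{S_j}\omega G_x\,dP_X.$$
It satisfies (3), and on $\mathcal E$ it satisfies (4). The constraint in (5) then gives coverage. ∎

The argument applies to every $\omega$ satisfying (1), so $\|\hat C\|\ge L^*$ on $\mathcal E$.

We also record an upper bound. Let $\mathcal B$ be the deterministic convex set of tuples satisfying (3), and (4) with $(P,2\varepsilon)$ in place of $(P_n,\varepsilon)$. On $\mathcal E$ it contains every plausible tuple. Also $P(S_j)\le\hat\pi_j\le P(S_j)+8\varepsilon$ once $\varepsilon\le1$.

Suppose a stratified rule $(c_j)$ has infimal coverage over $\mathcal B$ strictly above $1-\alpha$. Then on $\mathcal E$,

$$\|\hat C\|\le\|c\|+8\varepsilon\sum_j\int c_j+1/n.\tag{6}$$

To see this, replace $c_j$ in each cell of a mesh of width $\eta$ by an interval of equal mass. The primitive of the difference is at most $\eta$, so $k*c_j$ changes by at most $\eta\|k'\|_1$. For small $\eta$ the resulting sets are strictly feasible. They can be approximated in measure by the candidates of Appendix A.

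### B.2 Proof of Lemma 3

The weights satisfying (1) are weakly compact in $L^2(P_X\otimes G)$, and $\langle c,f_\omega\rangle$ is a bounded bilinear form. So
$$V(\ell)=\max_{\|c\|\le\ell}\min_\omega\langle c,f_\omega\rangle$$
has a saddle point for each $\ell$. The function $V$ is concave, is at most $\ell\|k\|_\infty$, and tends to 1 because $b$ is bounded. Hence $0<L^*<\infty$ and $V(L^*)=1-\alpha$.

Take a saddle point $(c^*,\omega^*)$ at $L^*$. Each $f^*(x,\cdot)$ is positive, analytic and vanishes at infinity, so its level sets are finite. There is therefore a $z>0$ with $\|\{f^*>z\}\|=L^*$. Since $c^*$ maximizes $\langle c,f^*\rangle$, the Neyman–Pearson lemma gives $c^*=1_{C^*}$ almost everywhere. Note that $|C^*(x)|\le1/z$.

Define
$$H_x=\lambda_x+a(x)(p_x-\lambda_x)+\{b(x)-a(x)\}(p_x-\lambda_x)_+ .$$
Every $\omega$ satisfying (1) has
$$G_x(\omega p_x)=\lambda_x+G_x\{\omega(p_x-\lambda_x)\}\le G_x(H_x).$$
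Equality holds exactly for weights of the stated form. Such weights exist because $(1-a)/(b-a)=1/(1+\Gamma)$. So $\omega^*$ has that form, and $\mathbb E\,G_X(H_X)=\alpha$. ∎

We draw three consequences.

*Finitely many roots.* If $C^*(x)\ne\emptyset$, then $p_x$ is analytic, is less than 1, and tends to 1 at infinity. So $\lambda_x<1$, and $p_x=\lambda_x$ has finitely many roots.

*Testing.* Put $\Phi_z(f)=\mathbb E\int(f-z)_+\,dy$. For every rule $c$ and conditional density $f$,

$$\langle c,f\rangle\le z\|c\|+\Phi_z(f),\qquad\text{while}\qquad1-\alpha=zL^*+\Phi_z(f^*).\tag{7}$$

Consider another law in the model with the same $P_X$, ensemble $\tilde G$ and causal density $\tilde f$. Suppose $\Phi_z(\tilde f)\le1-\alpha-z\ell$ for some $z>0$. Then every set shorter than $\ell$ undercovers under that law. A $\delta$-valid method using $m$ observations therefore satisfies, under the true law,

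$$P(\|C^\dagger\|<\ell)\le\delta+\Big\{m\,\mathbb E\int\big(\sqrt{\tilde G_X*k}-\sqrt{G_X*k}\big)^2\Big\}^{1/2}.\tag{8}$$

The last term is the Hellinger bound on the total variation distance between the two samples.

*Slope.* Write $L^*_{\alpha-\beta}$ for the oracle length at miscoverage $\alpha-\beta$. If the $G_x$ have no atoms, then

$$\limsup_{\beta\downarrow0}\ (L^*_{\alpha-\beta}-L^*)/\beta\le1/z.\tag{9}$$

Indeed, fix $0<z_1<z$ and let $A=\{(x,y):C^*(x)\ne\emptyset,\ z_1<f^*\le z\}$. Then $0<\|A\|<\infty$. The worst miscoverage of $1_{C^*}+s1_A$ is at most $\mathbb EG_X(H_X)$, computed with $p_x$ replaced by $p_x-s\,k*1_{A(x)}$ and $\lambda_x$ unchanged.

The roots of $p_x=\lambda_x$ carry no mass when $C^*(x)\neq\emptyset$. By dominated convergence, this bound has derivative $-\langle1_A,f^*\rangle\le-z_1\|A\|$ at $s=0$. So the right derivative of $V$ at $L^*$ is at least $z_1$. Letting $z_1\uparrow z$ gives (9).

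### B.3 Three Analytic Lemmas

**Lemma 7 (Majorants).** Let $B\ge2\pi$ and $h=2\pi/B$. For each $x$ there is a function $M_x$ such that $M_x-H_x(\infty)$ is integrable with spectrum in $[-B,B]$. Uniformly in $x$ and $B$,
$$0\le M_x-H_x\lesssim h,\qquad\|M_x-H_x(\infty)\|_1+\|M_x\|_\infty+\operatorname{Lip}(M_x)\lesssim1.$$
Under the density assumptions of Theorem 5, $\mathbb E\,G_X(M_X-H_X)=h^2\,\mathbb EK_X/24+o(h^2)$.

*Proof.* We first verify the known majorant of $t_+$. Summing over $v\in\{\frac12,\frac32,\dots\}$, let
$$D(t)=\frac{\cos^2\pi t}{\pi^2}\Big\{1-|t|\sum_v(|t|+v)^{-2}\Big\}.$$
By convexity and the midpoint rule, the sum is at most $1/|t|$ and equals $1/|t|+O(|t|^{-3})$. So $0\le D(t)\lesssim(1+t^2)^{-1}$. Termwise differentiation shows that $D$ is Lipschitz.

The partial-fraction expansion of $\pi^2/\cos^2\pi t$ gives
$$t_++D(t)=\frac{\cos^2\pi t}{\pi^2}\Big\{1+t\sum_v(t-v)^{-2}\Big\}.$$
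The partial sums on the right have spectrum in $[-2\pi,2\pi]$ and are bounded by $1+|t|$. The limit therefore has spectrum there too. Differentiating twice shows that $\hat D(\xi)=\xi^{-2}$ for $|\xi|\ge2\pi$. Since $D$ vanishes at half-integers, Poisson summation gives
$$\int D=-\sum_{m\ne0}\frac{(-1)^m}{4\pi^2m^2}=\frac1{24}.$$

Let $F\ge D$ be a large multiple of $t^{-2}\sin^2\pi t+(t-\frac12)^{-2}\cos^2\pi t$. It is integrable and Lipschitz, with spectrum in $[-2\pi,2\pi]$. Put $D_h=hD(\cdot/h)$ and $F_h=hF(\cdot/h)$.

If $C^*(x)$ is empty, take $M_x=H_x=1$. Otherwise, dropping $x$, we have $H''=\kappa+u$ as distributions, where
$$\kappa=(b-a)\sum_{p(\theta)=\lambda}|p'(\theta)|\,\delta_\theta,\qquad u=\{a+(b-a)1_{p>\lambda}\}\,p''.$$
Since $H'$ vanishes at infinity, $|\kappa|=-\int u\le\|u\|_1\le b\|k''\|_1/z$.

Let $r$ be $u$ minus its convolution with the Fejér kernel of spectrum $[-B,B]$. Then $\|r\|_1\le2\|u\|_1$, and $\|r\|_1\to0$ as $B\to\infty$. Define
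$$M=H+D_h*(\kappa+r_+)+(F_h-D_h)*r_-\ \ge H.$$
For $|\xi|\ge B$ we have $\hat r=\hat u$. There, the transform of $M-H(\infty)$ is
$$-\xi^{-2}(\hat\kappa+\hat u)+\xi^{-2}(\hat\kappa+\hat r)=0.$$
The uniform bounds follow from those on $|C^*(x)|$, $|\kappa|$ and $\|r\|_1$.

Finally, $\int D_h=h^2/24$ and $\int F_h\lesssim h^2$. Hence $h^{-2}\int(M-H)g\to\kappa(g)/24=K_x/24$. The left side is $O(\sup g_x)$, so dominated convergence in $x$ completes the proof. ∎

**Lemma 8 (Deconvolution).** Let $\Delta$ be a finite signed measure with $|(\Delta*k)(I)|\le\eta$ for all intervals $I$. If $u$ is continuous and integrable with spectrum in $[-B,B]$, where $B\ge1$, then
$$|\Delta(u)|\lesssim\eta\,\|u\|_1B^3/\hat k(B+1).$$

*Proof.* Let $\chi$ be the trapezoid that equals 1 on $[-B,B]$ and 0 outside $[-B-1,B+1]$. Define $Q$ by $\hat Q=\chi/\hat k$. Then $u=k*Q*u$, so $\Delta(u)=\int(Q*u)(\Delta*k)$. Integration by parts bounds this by $\eta\|Q'\|_1\|u\|_1$. By Cauchy–Schwarz and Plancherel,
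$$\|Q'\|_1\lesssim\|\xi\hat Q\|_2+\|(\xi\hat Q)'\|_2\lesssim B^3/\hat k(B+1).\qquad∎$$

**Lemma 9 (Splicing).** Put $\Lambda=\log n$. For large $n$ there is a function $\psi:\mathbb R\to[0,1]$, with $\psi\ge1-1/n$ on $[-\Lambda,\Lambda]$, that has the following property. Fix a probability measure $G$ on $\mathbb R$. Let $\tilde G$ be any probability measure with
$$\sup_I\Big|\sqrt{(\tilde G*k)(I)}-\sqrt{(G*k)(I)}\Big|=O(\varepsilon),$$
and put $\Delta=\tilde G-G$. Then
$$\|\Delta*k\|_\infty=\tilde O(\varepsilon),\qquad\int\Big(\sqrt{(G+\psi\Delta)*k}-\sqrt{G*k}\Big)^2=\tilde O(\varepsilon^2).$$

*Proof.* **The window.** Let $m=\lceil\Lambda\rceil$ and $A=\Lambda^5$. Let $W$ be the probability density proportional to $\{\sin(\theta/\Lambda^4)/(\theta/\Lambda^4)\}^{2m}$, and set $\psi=1_{[-A,A]}*W$.

For large $n$, the spectrum of $\psi$ lies in $[-\Lambda^{-2},\Lambda^{-2}]$. The mass of $W$ outside $[-r,r]$ is $O((\Lambda^4/r)^{2m-1})$. This gives the required lower bound on $\psi$, and also $\psi(\theta)\le n^{-2}(A/\theta)^4$ for $|\theta|\ge2A$. Consequently $\|\psi\|_1$, $\|\hat\psi\|_1$, $\|\theta\psi\|_1$ and $\|\theta\psi\|_\infty$ are all $\tilde O(1)$.

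**From intervals to complex points.** Let $f=G*k$ and $\bar f=f+\varepsilon^2$. Both kernels satisfy $|k'|\lesssim\sqrt\Lambda\,k+1/n$, so $|\bar f'|\lesssim\sqrt\Lambda\,\bar f$. Thus $\bar f$ varies by a bounded factor within distance $\Lambda^{-1/2}$ of any point $y$.

The function $\Delta*k$ is analytic and bounded on the strip $|\operatorname{Im}\zeta|\le1/2$. For large $n$, its primitive $U(\zeta)=\int_y^\zeta\Delta*k$ therefore has modulus at most 1 on the disc of radius $\Lambda^{-1/2}$ about $y$. On the real diameter, the hypothesis gives $|U|\le\eta$, where $\eta$ is a constant multiple of $\varepsilon\sqrt{\bar f(y)}$ and $1/n\le\eta\le1$.

The two-constants theorem (Ransford, 1995, §4.3) gives $|U(\zeta)|\le\eta^{1-w(\zeta)}$ on each half-disc, where $w$ is the harmonic measure of the arc. For $|\zeta-y|\le2\Lambda^{-2}$ we have $w=O(\Lambda^{-3/2})$, and hence $|U|\le2\eta$. Cauchy's estimate now yields

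$$|(\Delta*k)(y+it)|=\tilde O(\varepsilon)\sqrt{\bar f(y)}\qquad\text{for }|t|\le\Lambda^{-2},\tag{10}$$

uniformly in $y$. This proves the first claim. For the second, let $d=(\psi\Delta)*k$ and note that
$$(\sqrt{f+d}-\sqrt f)^2\le\min(d^2/f,\,|d|).$$

**Gaussian noise.** We have $e^{it\theta}k(y-\theta)=e^{ity-t^2/2}k(y+it-\theta)$. Fourier inversion of $\psi$ gives
$$d(y)=\frac1{2\pi}\int\hat\psi(t)\,e^{ity-t^2/2}\,(\Delta*k)(y+it)\,dt.$$
By (10), $|d|=\tilde O(\varepsilon)\sqrt{\bar f}$. Use $d^2/f$ where $f\ge\varepsilon^2$, and $|d|$ elsewhere. The integrand is then $\tilde O(\varepsilon^2)$ everywhere, which handles $|y|\le3A$. The rest is at most
$$\int_{|y|>3A}|d|\le2n^{-2}+2P(|Z|>A)=O(n^{-2}).$$

**Cauchy noise.** Here $f(y)\gtrsim(1+y^2)^{-1}$, so the integral is $O(\|\hat d\|_2^2+\|\hat d'\|_2^2)$. Write $\hat d(\xi)=e^{-|\xi|}v(\xi)$, where $v(\xi)=\Delta(\psi e^{-i\xi\theta})$.

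Apply Lemma 8 with $B=|\xi|+1$ to $\psi e^{-i\xi\theta}$ and to $\theta\psi e^{-i\xi\theta}$. This gives $|v|+|v'|=\tilde O(\varepsilon)e^{|\xi|}$ for $|\xi|\le\Lambda$. For $|\xi|>\Lambda$, the trivial bound $|v|+|v'|=\tilde O(1)$ contributes $\tilde O(n^{-2})$. The total is $\tilde O(\varepsilon^2)$. ∎

### B.4 Proof of Theorem 2

The strata are the values $j$ of $X$, each with positive probability. By (3), for large $n$ each tuple in $\mathcal B$ is exactly a law in the model. Its covariate probabilities are within $O(\varepsilon)$ of the true ones, and its ensembles $\tilde G_j$ satisfy the hypothesis of Lemma 9.

Let $\bar L$ be the supremum of $L^*(\tilde G)$ over these ensembles, always computed with the true $P_X$. We show that $\hat C$ is not much longer than $\bar L$, and that $C^\dagger$ is not much shorter.

**Step 1: the length of $\hat C$.** Apply the band to half-lines. There is a fixed $R_0$ such that, for large $n$, the interval $[-R_0,R_0]$ has coverage at least $1-\alpha/2$ in every stratum under every tuple in $\mathcal B$.

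For a given tuple, the oracle set of its ensemble has length at most $\bar L$ and coverage at least $1-\alpha-O(\varepsilon)$. Mix it with $[-R_0,R_0]$ in proportion $O(\varepsilon)$. This gives a rule of length at most $\bar L+O(\varepsilon)$ and coverage at least $1-\alpha+\varepsilon$.

By the minimax theorem, a single rule achieves this for all of $\mathcal B$. Then (6) gives

$$\|\hat C\|\le\bar L+O(\varepsilon)\quad\text{on }\mathcal E.\tag{11}$$

**Step 2: a least favorable law with constant tail weights.** Choose one of these ensembles with $L^*(\tilde G)\ge\bar L-\varepsilon$. Apply Lemma 3 to it, obtaining a threshold $z$, weights $\tilde\omega$ and a causal density $\tilde f$. By (7),

$$\Phi_z(\tilde f)\le1-\alpha-z(\bar L-\varepsilon).\tag{12}$$

Applying (7) to $[-R_0,R_0]$ shows that $z\ge z_0:=\alpha/(4R_0)$.

By symmetry of the noise,
$$\tilde G_j(|\theta|>r)\le2(\tilde G_j*k)(|y|>r)\le2(G_j*k)(|y|>r)+O(\varepsilon).$$
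So there are fixed $r$ and $R$ such that, for large $n$ and all $j$,

$$\tilde G_j(|\theta|>r)\le\frac1{1+\Gamma},\qquad b\,(G_j+\tilde G_j)*k<z_0/2\ \text{ outside }[-R,R].\tag{13}$$

Work in one stratum and drop $j$. Raise $\tilde\omega$ to $b$ on $|\theta|>r+2R$, and remove the same mass from $[-r,r]$ while keeping $\tilde\omega\ge a$. Enough mass is available, because $\tilde G(\tilde\omega-a)=1-a$ and
$$\int_{|\theta|>r}(\tilde\omega-a)\,d\tilde G+\int_{|\theta|>r+2R}(b-\tilde\omega)\,d\tilde G\le\frac{b-a}{1+\Gamma}=1-a.$$

The transfer moves mass farther from every point of $[-R,R]$, so $\tilde f$ does not increase there. Outside $[-R,R]$ it stays below $z$, by (13). Hence (12) still holds, and now $\tilde\omega=b$ outside a fixed interval.

**Step 3: splicing.** With $\psi$ from Lemma 9 and $\Delta=\tilde G-G$, define
$$\check\mu=\psi\tilde G+(1-\psi)G,\qquad\check\nu=\psi\tilde\omega\tilde G+b(1-\psi)G.$$
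Then $a\check\mu\le\check\nu\le b\check\mu$, and
$$\check\nu-\tilde\omega\tilde G=b\,\psi\Delta-b\Delta+(1-\psi)(b-\tilde\omega)\tilde G.$$

The last term has mass at most $b/n$ for large $n$, by Step 2. Lemma 9 gives $\|\Delta*k\|_\infty=\tilde O(\varepsilon)$. Its Hellinger bound and Cauchy–Schwarz give $\|(\psi\Delta)*k\|_1=\tilde O(\varepsilon)$. Since $\Delta(\mathbb R)=0$, both $\check\mu$ and $\check\nu$ have mass $1+\tilde O(\varepsilon)$. Moreover, $\check\nu*k$ is within $\tilde O(\varepsilon)$ of $\tilde f$ in $L^1[-R,R]$.

Put $\check G=\check\mu/|\check\mu|$ and renormalize the weights $d\check\nu/d\check\mu$. Doing this in every stratum gives a law in the model. Its causal density $\check f$ is within $\tilde O(\varepsilon)$ of $\tilde f$ in $L^1[-R,R]$, and by (13) it is below $z$ elsewhere. Since $z\ge z_0$,
$$\Phi_z(\check f)\le1-\alpha-z\{\bar L-\tilde O(\varepsilon)\}.$$

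By Lemma 9, the squared Hellinger distance between $\check G_j*k$ and $G_j*k$ is $\tilde O(1/n)$. For a large enough absolute $N$ and $m\le n/(\log n)^N$, inequality (8) gives
$$\|C^\dagger\|\ge\bar L-\tilde O(\varepsilon)$$
with probability at least $1-\delta-o(1)$. Together with (11), this proves the theorem. ∎

### B.5 Proofs of Theorem 4 and Theorem 5(a)

The lower bound in Theorem 4 was noted in B.1. For the upper bounds, fix $\gamma\in(0,1)$ and take $B=(1-\gamma)B_n$ in Lemma 7. Consider the stratified rule
$$c_j=\mathbb E[1_{C^*(X)}\mid X\in S_j].$$
On strata of probability zero put $c_j=0$. These contribute at most $4J\varepsilon^2$ to miscoverage over $\mathcal B$.

Let $(\tilde\mu_j,\tilde\nu_j)_j\in\mathcal B$. The miscoverage in any other stratum is $\mathbb E[\tilde\nu_j(p_X)\mid X\in S_j]$. For $x\in S_j$, the constraints (3) give

$$\tilde\nu_j(p_x)=\lambda_x|\tilde\nu_j|+\tilde\nu_j(p_x-\lambda_x)\le\frac{\tilde\mu_j(H_x)}{e(x)}+O(\rho_n)|\tilde\mu_j|.\tag{14}$$

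The measures $\tilde\mu_j*k$ and $\mu_j*k$ differ by at most $4\varepsilon$ on every interval, including $\mathbb R$. Lemmas 7 and 8 therefore give
$$\tilde\mu_j(H_x)\le\tilde\mu_j(M_x)\le\mu_j(M_x)+n^{-\gamma/2+o(1)}.$$
Since the $M_x$ are uniformly bounded and Lipschitz,
$$\sum_j\mathbb E\Big[\frac{\mu_j(M_X)}{e(X)}\,\Big|\,X\in S_j\Big]=\mathbb E\Big[\frac{e(X')}{e(X)}G_{X'}(M_X)\Big]=\mathbb E\,G_X(M_X)+O(\rho_n).$$

Recall that $\mathbb EG_X(H_X)=\alpha$ and $J=n^{o(1)}$. For large $n$, the miscoverage of $c$ over $\mathcal B$ is thus at most $\alpha+\xi_n$, where
$$\xi_n=\mathbb E\,G_X(M_X-H_X)+O(\rho_n)+n^{-\gamma/3}=O(B_n^{-1}+\rho_n).$$

Repeat the construction at a fixed level $\alpha-\beta$, with $0<\beta<\alpha$. This gives a rule of length $L^*_{\alpha-\beta}$ and miscoverage at most $\alpha-\beta_n$, where $\beta_n\to\beta$. Mix it into $c$ in proportion $\xi_n/\beta_n$. The mixture has miscoverage at most $\alpha-\xi_n^2/\beta_n<\alpha$, and bounded length in each stratum. By (6), on $\mathcal E$,

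$$\|\hat C\|\le L^*+(1+o(1))\,\xi_n\,\frac{L^*_{\alpha-\beta}-L^*}{\beta}+O(J\varepsilon).\tag{15}$$

This proves the first part of Theorem 4.

Under the assumptions of Theorem 5(a), Lemma 7 gives $\xi_n=\pi^2\mathbb EK_X/(6B^2)+o(B_n^{-2})$. Taking $\beta$ and $\gamma$ small, and using (9), proves Theorem 5(a).

It remains to treat finite ensembles, where $\rho_n=0$. Fix a stratum with atoms $\theta_1,\dots,\theta_m$, and let $d(\theta)=\min(1,\min_i|\theta-\theta_i|)$. Put $s(t)=(\sin t/t)^2$ and
$$Q(\theta)=\prod_i\{1-s(\theta-\theta_i)\}\asymp d(\theta)^2.$$
The function $Q-1$ is integrable with bounded spectrum, and $\mu_j(Q)=0$. Lemma 8 gives $\tilde\mu_j(Q)=O(\varepsilon)$, so $\tilde\mu_j(d)=O(\sqrt\varepsilon)$. The function
$$u(\theta)=\sum_iH_j(\theta_i)\,s(\theta-\theta_i)\prod_{l\ne i}\frac{1-s(\theta-\theta_l)}{1-s(\theta_i-\theta_l)}$$
is also integrable with bounded spectrum, and $|H_j-u|\lesssim d$. Hence $\tilde\mu_j(H_j)\le\mu_j(H_j)+O(\sqrt\varepsilon)$. Inserting this in (14) gives (15) with $\xi_n=O(\sqrt\varepsilon)$. ∎

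### B.6 Proof of Theorem 5(b)

Fix $\gamma\in(0,1/2)$, and put $B=(1+\gamma)B_n$ and $h=2\pi/B$. First fix $x$ with $K_x>0$ and drop it from the notation. Constants in Steps 1–3 may depend on $x$. Let $\theta_1,\dots,\theta_m$ be the roots of $p=\lambda$, and take $\omega^*=a+(b-a)1_{p>\lambda}$ everywhere.

**Step 1: replacing the ensemble by local grids.** Choose $s$ with $1-s^{-2}=1/(1+\gamma)$, and define
$$\psi_i(\theta_i+t)=(1-\gamma)g(\theta_i)\Big(\frac{\sin Rt}{Rt}\Big)^2e^{-t^2/(2s^2)}\prod_{l\ne i}\cos^4\frac{\pi t}{2(\theta_l-\theta_i)}.$$
This function is entire, is even about $\theta_i$, and vanishes to at least fourth order at the other roots.

For a large fixed integer $R$ we have $\sum_i\psi_i\le g$. Indeed, on a small neighborhood of $\theta_i$, continuity gives $\psi_i\le(1-\gamma/2)g$. Outside it, the tail condition gives $\psi_i=O(R^{-2})g$. Set
$$\Delta=\sum_i\psi_i\cdot\Big(h\sum_{l\in\mathbb Z}\delta_{\theta_i+(l+1/2)h}-d\theta\Big).$$
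Then $G+\Delta\ge0$.

**Step 2: the grids are undetectable.** Let $F_i(\theta)=\psi_i(\theta)k(y-\theta)$. By Poisson summation,
$$|(\Delta*k)(y)|\le\sum_i\sum_{l\ne0}|\hat F_i(lB)|.$$
For $v\ge0$, the tail condition gives
$$|\psi_i(\theta\pm\mathrm iv)|\lesssim e^{O(v)+v^2/(2s^2)}g(\theta).$$
Also $|k(t\pm\mathrm iv)|\le\Xi(v)k(t)$. Here $\Xi(v)=e^{v^2/2}$ for Gaussian noise, and $\Xi(v)=(1-v)^{-1}$ with $v<1$ for Cauchy noise.

Shift the contour in each $\hat F_i(lB)$ by $v$, in the direction of decay. For $Bv\ge1$ this yields
$$|\Delta*k|\lesssim\Xi(v)\,e^{O(v)+v^2/(2s^2)-Bv}\,(G*k).$$
Take $v=B$ in the Gaussian case and $v=1-1/B$ in the Cauchy case. In both,
$$|\Delta*k|\le n^{-(1+\gamma)/2+o(1)}\,(G*k).$$
Integrating gives $|\Delta(\mathbb R)|\le n^{-(1+\gamma)/2+o(1)}$. For large $n$, the probability measure $\tilde G$ proportional to $G+\Delta$ therefore satisfies

$$\sup_y\Big|\frac{\tilde G*k}{G*k}-1\Big|\le n^{-1/2-\gamma/4}.\tag{16}$$

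**Step 3: the grids lower the best coverage.** Let $q$ be bounded with three bounded continuous derivatives. The function $F=\psi_i\omega^*q$ is $C^3$ on each side of $\theta_i$, because $\psi_i$ vanishes to fourth order at the other jumps of $\omega^*$. The midpoint Euler–Maclaurin formula on the two half-lines gives
$$h\sum_lF\big(\theta_i+(l+\tfrac12)h\big)-\int F=\frac{h^2}{24}\{F'(\theta_i+)-F'(\theta_i-)\}+O(h^3).$$
Let $\iota_i$ be the jump of $\omega^*$ at $\theta_i$. Since $\psi_i'(\theta_i)=0$,

$$\Delta(\omega^*q)=(1-\gamma)\frac{h^2}{24}\sum_ig(\theta_i)\,\iota_i\,q'(\theta_i)+O(h^3).\tag{17}$$

We use (17) three times.

- With $q=1$, it gives $\tilde G(\omega^*)=1+O(h^3)$. Renormalize to weights $\tilde\omega$ that satisfy (1) for $\tilde G$, and let $\tilde f=(\tilde\omega\tilde G)*k$.
- With $q=k(y-\cdot)$, it gives $\tau:=\|\tilde f-f^*\|_\infty=O(h^2)$.
- With $q=1-p$, and since $\iota_ip'(\theta_i)=(b-a)|p'(\theta_i)|$, it gives
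$$\int_{C^*}(\tilde f-f^*)=-(1-\gamma)h^2K_x/24+O(h^3).$$

Now
$$\int\{(\tilde f-z)_+-(f^*-z)_+\}\le\int_{C^*}(\tilde f-f^*)+\tau\,\big|\{y:|f^*-z|\le\tau\}\big|.$$
The last term is $o(h^2)$, because $f^*$ is integrable and its level set at $z>0$ is null. So for large $n$,

$$\int(\tilde f-z)_+\le\int(f^*-z)_+-(1-2\gamma)h^2K_x/24.\tag{18}$$

**Step 4: averaging over covariates.** The construction is measurable in $x$ if we order the roots and take the least suitable $R$. Use $(\tilde G_x,\tilde\omega)$ at those $x$ where $K_x>0$ and both (16) and (18) hold. Keep $(G_x,\omega^*)$ elsewhere. Every $x$ with $K_x>0$ is eventually included, so dominated convergence gives
$$\Phi_z(\tilde f)\le\Phi_z(f^*)-(1-2\gamma-o(1))\,h^2\,\mathbb EK_X/24.$$

By (16), the last term in (8) is at most $n^{-\gamma/4}$ for a sample of size $n$. Equations (7) and (8) then give
$$\|C^\dagger\|\ge L^*+\Big\{\frac{1-2\gamma}{(1+\gamma)^2}\,\Pi-o(1)\Big\}B_n^{-2}$$
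with probability at least $1-\delta-n^{-\gamma/4}$. Taking $\gamma$ small proves the first claim.

For a method with marginal coverage, let $c(x,y)=P\{y\in C^\dagger(x)\}$ under the true law. Then $\|c\|=\mathbb E\|C^\dagger\|$, and the total variation bound gives $\langle c,\tilde f\rangle\ge1-\alpha-n^{-\gamma/4}$. Applying (7) gives the same lower bound. ∎

### B.7 Proof of Proposition 6

**(a)** All the densities $wf$ arise from the same observed law. So for a method with marginal coverage, the rule $c(x,y)=P\{y\in C^\dagger(x)\}$ is feasible for $L^0$. Its length is the method's expected length.

Since $a<1<b$ and $k>0$, we have $af<f^*<bf$ everywhere. Thus $f^*$ is one of the densities $wf$, and (7) gives $L^0\ge L^*$.

Suppose that $L^0=L^*$. By weak compactness, $L^0$ is attained by some rule. That rule gives equality in (7) for $f^*$, so it is $1_{C^*}$. But the strict inequalities $af<f^*<bf$ let us move positive mass from $C^*(x)$ to its complement whenever $C^*(x)\neq\emptyset$, while staying between $af$ and $bf$. This lowers the coverage below $1-\alpha$, a contradiction.

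**(b)** Let $q_\alpha=\cot(\pi\alpha/2)\sim2/(\pi\alpha)$. A set shorter than $2q_\alpha$ undercovers every member $k(\cdot-\theta)$. So $\|\hat C\|\ge2q_\alpha$ on $\mathcal E$.

Fix $\eta>0$ and consider $[-q,q]$ with $q=(1+\eta)q_\alpha$. Let $p(\theta)$ be its miscoverage under the member at $\theta$, so that $p\ge p(0)$. Since $G$ has bounded support,
$$G(p)\sim p(0)\sim\alpha/(1+\eta).$$
For any ensemble $\tilde G$ from $\mathcal B$, the band on the two half-lines gives
$$\tilde G(p)=G(p)+O(\varepsilon\sqrt\alpha+\varepsilon^2)=G(p)+o(\alpha).$$
The worst miscoverage is therefore at most
$$p(0)+b\{\tilde G(p)-p(0)\}=\alpha/(1+\eta)+o(\alpha)<\alpha.$$
By (6), $\|\hat C\|\le(1+o(1))2q$ on $\mathcal E$. Letting $\eta\downarrow0$ gives the first formula.

For $L^0$, a symmetric interval with observed miscoverage $\alpha/b$ is feasible, and its length is asymptotic to $4b/(\pi\alpha)$. Conversely, let $w=b$ outside a symmetric interval of $f$-probability $\Gamma/(1+\Gamma)$, and $w=a$ inside it. The density $wf$ is bounded below on compact sets and is asymptotic to $b/(\pi y^2)$ in both tails. Its highest-density region of mass $1-\alpha$ therefore has length asymptotic to $4b/(\pi\alpha)$, and no feasible rule is shorter. ∎
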